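# Decentralized Personalized Min-Max Problems without Convexity: A Communication Dichotomy and a Sharp Personalization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of personalized federated min-max problems is known for strongly convex–strongly concave losses, but their main applications are neither convex nor concave. We determine when local assumptions keep the communication small. Each device may satisfy any finite, strictly feasible list of quadratic two-point inequalities, such as smoothness, weak monotonicity or cohypomonotonicity. On every network, the sign of one semidefinite program decides the outcome. Either $O(1/\varepsilon)$ rounds suffice in every dimension $d$, or every randomized protocol must send $(1/\varepsilon)^{\Omega(d)}$ bits.

For smooth $\rho$-cohypomonotone losses, penalty weight $\lambda$ and gossip matrix $W$, the boundary is exactly $\rho\lambda\lambda_{\max}(W)=1$. We give a method that needs $\tilde O(\varepsilon^{-1/2})$ rounds below the boundary and $\tilde O(\varepsilon^{-1})$ rounds on it, with matching lower bounds for span-based algorithms. Without personalization, a common list avoids exponential communication only if it forces convexity–concavity up to sign. Personalization can therefore reduce communication exponentially.

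## 1 Introduction

In federated learning the data stay on the devices, and communication is usually the main cost of training. The devices hold different data, so assumptions are naturally made on each local loss separately. This paper asks which such assumptions make a min-max problem solvable with little communication, and how the answer depends on personalization.

**Personalized min-max problems.** Borodich et al. [1] carried the mixing objective studied in [2, 3] over to saddle point problems. For $L$-smooth, $\mu$-strongly convex–strongly concave losses they obtained the round complexity
$$\tilde\Theta\Big(\min\big\{\sqrt{\lambda\lambda_{\max}(W)/\mu},\ \sqrt\chi\,L/\mu\big\}\Big),$$
where $\chi$ is the condition number of the network. In that setting personalization saves a polynomial factor. Two of their motivating applications, generative adversarial networks and adversarial training of neural networks, lie outside it.

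**Structured nonconvexity.** Without structure, finding a stationary point of a min-max problem takes exponentially many queries [4]. On one machine, some conditions weaker than convexity–concavity still give efficient methods. Examples are cohypomonotonicity [5–8], which covers interaction-dominant problems [9], and semimonotonicity [10]. These conditions need not survive summation, so it is unclear whether they help when they hold device by device. We settle this for all conditions of this form at once.

### 1.1 Problem formulation

There are $M\ge2$ devices, and device $m$ holds a function $f_m:\mathbb R^d\times\mathbb R^d\to\mathbb R$. Following [1], we consider
$$\min_X\max_Y\ \sum_{m=1}^M f_m(x_m,y_m)+\frac\lambda2\|\sqrt W X\|^2-\frac\lambda2\|\sqrt W Y\|^2 .\tag{1}$$
The rows of $X$ and $Y$ are the local models. A smaller $\lambda>0$ means more personalization.

Put $z_m=(x_m,y_m)$ and $B_m=(\nabla_xf_m,-\nabla_yf_m)$. Stack these into $Z$ and $B(Z)$, and define
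$$S=\lambda W,\qquad \ell=\lambda\lambda_{\max}(W),\qquad F(Z)=B(Z)+SZ .$$
Then $\|F(Z)\|$ is the gradient norm of the objective in (1). We call $Z$ an *$\varepsilon$-solution* if $\|F(Z)\|\le\varepsilon$.

We compare (1) with the non-personalized problem
$$\min_x\max_y\ \sum_{m=1}^M f_m(x,y),\tag{2}$$
where the devices must output a common $z$ with $\|\sum_mB_m(z)\|\le\varepsilon$.

### 1.2 Summary of Contributions

| Local assumption | Regime | Communication | Theorems |
|---|---|---|---|
| Arbitrary lists | $\varkappa<0$ | $O(\log(D/\varepsilon))$ rounds | 3 |
| | $\varkappa=0$ | $O(D/\varepsilon)$ rounds | 3 |
| | $\varkappa>0$ | $(D/\varepsilon)^{\Theta(d)}$ bits | 1 |
| Smooth, $\rho$-cohypomonotone | $\rho\ell<1$ | $\tilde\Theta\big(\sqrt{\ell D/((1-\rho\ell)\varepsilon)}\big)$ rounds | 2, 4 |
| | $\rho\ell=1$ | $\Theta(D/\varepsilon)$ rounds | 2, 3, 5 |
| | $\rho\ell>1$ | $(D/\varepsilon)^{\Theta(d)}$ bits | 5 |
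| | problem (2), $\rho>0$ | $(D/\varepsilon)^{\Theta(d)}$ bits | 6 |

*Table 1. Complexity as $\varepsilon\to0$ on a fixed network with fixed local assumptions. Here $D$ bounds the norm of a solution and $\varkappa$ is defined in (4). Lower bounds on bits hold for all protocols. Lower bounds on rounds hold for span-based algorithms.*

- We prove a dichotomy that covers every network, every $\lambda$, and all strictly feasible lists of quadratic inequalities. The lists may differ between devices. No boundary case is left undecided.
- For cohypomonotone losses we compute the threshold in closed form. It does not depend on the smoothness constant.
- We give an accelerated method that works up to and including the threshold. On every fixed network its rate is optimal up to a logarithm.
- We show that no common list that goes beyond convexity–concavity, up to sign, makes (2) tractable.

Appendix D compares these results with earlier work and lists the ideas that we borrow.

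## 2 Notation and Assumptions

Norms of vectors and of stacked variables are Euclidean. Norms of linear maps are spectral.

**Assumption 1.** The problem has an exact solution of norm at most $D$. For (1), this means $F(Z^*)=0$ with $\|Z^*\|\le D$.

A *form* is a real linear combination $q(z,u)$ of $\|z\|^2$, $\langle z,u\rangle$ and $\|u\|^2$. It can be evaluated on vectors of any dimension, including scalars.

**Assumption 2.** Each device $m$ has a finite list of forms $q_{mj}$, and
$$q_{mj}\big(z-z',\,B_m(z)-B_m(z')\big)\ge0\qquad\text{for all }z,z'\text{ and all }j.\tag{3}$$
Each list contains the smoothness form $L^2\|z\|^2-\|u\|^2$. Each list is strictly feasible: some pair of vectors makes all its forms positive.

Some standard forms are:

- $\langle z,u\rangle-\mu\|z\|^2$, for strong, ordinary or weak monotonicity, according to the sign of $\mu$;
- $\langle z,u\rangle+\rho\|u\|^2$, for cohypomonotonicity ($\rho>0$) or cocoercivity ($\rho<0$);
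- $\|u\|^2-\sigma^2\|z\|^2$, for nondegeneracy.

Our main example is the following special case.

**Assumption 3.** Each $f_m$ is $L$-smooth, and for some $\rho\ge0$,
$$\langle B_m(z)-B_m(z'),z-z'\rangle\ge-\rho\|B_m(z)-B_m(z')\|^2 .$$
In this case we write $\theta=1-\rho\ell$.

For instance, let $f_m=x^\top A_my+\varphi_m(x,y)$. Suppose that all singular values of $A_m$ are at least $\sigma$, and that $\varphi_m$ is an arbitrary $\beta$-smooth function with $\beta<\sigma$. Increments then satisfy $\langle\Delta B,\Delta z\rangle\ge-\beta\|\Delta z\|^2$ and $\|\Delta B\|\ge(\sigma-\beta)\|\Delta z\|$. So Assumption 3 holds with $\rho=\beta/(\sigma-\beta)^2$.

**Communication network.** The devices are the vertices of a connected undirected graph. The gossip matrix $W$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Its off-diagonal entries vanish outside the edges.

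**Protocols.** All devices know $W$, $\lambda$, the lists, $D$ and $\varepsilon$. Only device $m$ knows $f_m$. Local computation is unrestricted, as in the proximal setting of [1], and randomness is shared. In each round, every device sends a nonempty bit string to each neighbor. At the end, device $m$ outputs $z_m$. A protocol must return an $\varepsilon$-solution with probability at least $2/3$ on every problem that satisfies Assumptions 1 and 2. Costs are worst-case.

**Definition 1.** Let $Q_{mj}$ be the symmetric $M\times M$ matrix with
$$z^\top Q_{mj}z=q_{mj}\big(z_m,-(Sz)_m\big)\qquad\text{for }z\in\mathbb R^M .$$
The *margin* is
$$\varkappa=\min\Big\{\lambda_{\max}\Big(\sum_{m,j}\tau_{mj}Q_{mj}\Big):\ \tau\ge0,\ \sum_{m,j}\tau_{mj}=1\Big\}.\tag{4}$$
If $\varkappa\le0$, a minimizer $\tau$ is called a *certificate*.

The semidefinite program (4) depends only on $W$, $\lambda$ and the lists. It involves neither the data nor the dimension.

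## 3 Lower bounds

### 3.1 Lower complexity bounds on the transmitted bits

**Theorem 1.** *Let $\varkappa>0$. There are a positive integer $k\le2^M$ and a constant $c>0$, depending only on $W$, $\lambda$ and the lists, with the following property. Let $d$ be a multiple of $k$, let $0<\varepsilon\le cD$, and split the devices into any two nonempty groups. Then every protocol must exchange*
$$\Omega\big((cD/\varepsilon)^d\big)$$
*bits between the groups in the worst case.*

The order of the exponent is optimal. Each device can send approximate values of $B_m$ on an $O(\varepsilon)$-net of the ball of radius $D$. This takes $(D/\varepsilon)^{O(d)}$ bits as $\varepsilon\to0$, and exhaustive search then finds an $\varepsilon$-solution.

The proof uses the dual of (4) to build admissible quadratic losses whose coupled system is singular along a $d$-dimensional subspace that every device observes. Small perturbations of these losses encode set disjointness on that subspace.

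### 3.2 Lower complexity bounds on the communication rounds

For polynomial rates we use the algorithm class of [1]. In a *span-based* algorithm each device has a linear space of known points, initially $\{0\}$. For a known point $z$, it may add $B_m(z)$ or $(I+tB_m)^{-1}z$ with $t>\rho$, any number of times. In one round it adds the spaces of its neighbors. Its output lies in its own space.

Let $v$ be an eigenvector of $W$ for $\lambda_{\max}(W)$, and put
$$\omega=\frac{\|v\|_1}{M\|v\|_\infty}\in\Big[\frac2M,1\Big].$$
One can take $\omega=1$ for the Laplacian of a regular bipartite graph, or of a complete graph with $M$ even.

**Theorem 2.** *Let $W$ be any gossip matrix, and let $\rho\ell\le1$, $L>0$ and $n\ge2$. There is a quadratic problem with $d=n$, satisfying Assumptions 1 and 3, on which the output of every span-based algorithm with at most $n-2$ rounds obeys*
$$\|F(Z)\|\ge\frac{\omega D}{2n\,(2n\theta/\ell+1/\ell+1/L)} .$$
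*Hence the worst-case number $N$ of rounds needed for an $\varepsilon$-solution satisfies*
$$N+2=\Omega\Big(\min\Big\{\sqrt{\frac{\omega\ell D}{\theta\varepsilon}},\ \frac{\omega\ell D}{\varepsilon},\ \frac{\omega LD}{\varepsilon}\Big\}\Big).$$

## 4 Optimal Algorithms

### 4.1 Method for case $\varkappa\le0$

A certificate gives coordinates in which the devices and the network are all nonexpansive.

**Lemma 1.** *Let $\tau$ be a certificate and $q_m=\sum_j\tau_{mj}q_{mj}$. For every $m$ there are independent linear combinations $a_m(z,u)$ and $b_m(z,u)$ of $z$ and $u$ such that*
$$q_m=\|a_m\|^2-\|b_m\|^2 .$$
*There is also an $M\times M$ matrix $\mathsf N$ with $\|\mathsf N\|\le1$ such that*
$$U+SZ=0\iff a(Z,U)=\mathsf N\,b(Z,U).$$
*If $\varkappa<0$, then $\|\mathsf N\|<1$.*

> **Algorithm 1.** Fixed-point method from a certificate
>
> **Parameters:** $\beta_k=1$ if $\varkappa<0$, and $\beta_k=\frac{k+1}{k+2}$ if $\varkappa=0$.
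>
> **Initialization:** $s_m^0=0$.
>
> For $k=0,1,2,\dots$
> 1. **Local updates.** Find $z_m^k$ with $a_m(z_m^k,B_m(z_m^k))=s_m^k$. Set $t_m^k=b_m(z_m^k,B_m(z_m^k))$.
> 2. **Communicate** the vectors $t_m^k$ to all devices. Set $s_m^{k+1}=\beta_k\sum_n\mathsf N_{mn}t_n^k$.

Step 1 is a local resolvent or gradient computation. Step 2 takes at most $M^2$ rounds, with one vector per message.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\le D/2$. Algorithm 1 finds an $\varepsilon$-solution in*
$$O\big(\log(D/\varepsilon)\big)\ \text{rounds if }\varkappa<0,\qquad O(D/\varepsilon)\ \text{rounds if }\varkappa=0 .$$
*Messages of $O(d\log(dD/\varepsilon))$ bits suffice. The constants depend only on $W$, $\lambda$ and the lists.*

Theorems 1 and 3 together form the dichotomy.

### 4.2 Accelerated method for case $\rho\lambda\lambda_{\max}(W)\le1$

Under Assumption 3 there is a faster method that uses one gossip step per iteration. We state it after dividing the objective by $\ell$. This replaces $(B_m,S,\rho,\varepsilon)$ by $(B_m/\ell,\,S/\ell,\,\rho\ell,\,\varepsilon/\ell)$, so that $\|S\|=1$ and $\rho=1-\theta$.

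> **Algorithm 2.** Accelerated method, in units where $\ell=1$
>
> **Parameters:** $\nu=\varepsilon/(4D)$, $\ \alpha=\sqrt{\nu(\theta+\nu)}$, $\ \eta=\alpha/\nu$.
>
> **Initialization:** $w_m^0=v_m^0=0$.
>
> For $k=0,1,2,\dots$
> 1. **Local updates.** Let $z_m^{k+1}$ solve
> $$z+\Big(\rho+\frac{\eta}{1+\alpha}\Big)B_m(z)=\frac{w_m^k-\eta v_m^k}{1+\alpha}.$$
> Set $w_m^{k+1}=z_m^{k+1}+\rho B_m(z_m^{k+1})$.
> 2. **Communicate** $g_m^k=2w_m^{k+1}-w_m^k+\rho v_m^k$ to the neighbors. Set
> $$v_m^{k+1}=v_m^k+\frac1{8\eta}\Big(\sum_nS_{mn}g_n^k-(1+\nu)v_m^k\Big).$$

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\rho\ell\le1$ and $0<\varepsilon\le\ell D$. Algorithm 2 finds an $\varepsilon$-solution in*
$$O\Big(\min\Big\{\sqrt{\frac{\ell D}{\theta\varepsilon}},\ \frac{\ell D}{\varepsilon}\Big\}\log\frac{4\ell D}{\varepsilon}\Big)\quad\text{rounds}.$$
*Messages of $O(d\log(Md\,\ell D/\varepsilon))$ bits suffice. The constants are absolute.*

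The bound involves neither $L$ nor $\chi$. It matches Theorem 2, up to the logarithm and the dependence on $\omega$, whenever $L=\Omega(\ell)$. For $\theta>0$ it also matches for every $L$ once $\varepsilon$ is small.

Restarts extend the accelerated linear rate of [1] to nonconvex–nonconcave losses, at the cost of a logarithm.

**Corollary 1.** *In the setting of Theorem 4, let $\rho\ell\le1/2$ and $0<\mu\le\ell$. Suppose that the increments of every $B_m$ satisfy $\langle\Delta B,\Delta z\rangle\ge\mu\|\Delta z\|^2-\rho\|\Delta B\|^2$. Then a point within distance $\delta\le D/2$ of $Z^*$ can be found in*
$$O\big(\sqrt{\ell/\mu}\,\log(2\ell/\mu)\log(D/\delta)\big)\quad\text{rounds}.$$

## 5 Personalization thresholds

For the standard assumptions, the sign of the margin has a closed form.

**Theorem 5.** *Let $W$ be any gossip matrix.*

*(a) Suppose that device $m$ is $L$-smooth and $\rho_m$-cohypomonotone, with $L>0$ and $\rho_m\ge0$. Put $R=\operatorname{diag}(\rho_m)$. Then*
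$$\varkappa\le0\iff\lambda\,\lambda_{\max}(R^{1/2}WR^{1/2})\le1 .$$
*If this fails, Theorem 1 holds with $k=2$.*

*(b) Suppose that device $m$ is $L$-smooth and $\mu_m$-monotone, with $\mu_m\in\mathbb R$ and $L>2\max_m|\mu_m|$. Then*
$$\varkappa\le0\iff\operatorname{diag}(\mu_m)+\lambda W\succeq0 .$$

With equal $\rho_m$, part (a) gives the threshold $\rho\lambda\lambda_{\max}(W)=1$. If only device $m$ has $\rho_m>0$, the threshold is $\lambda\rho_mW_{mm}=1$. Thus a single nonconvex device with too many neighbors makes the whole class intractable. In part (b) the effect of $\lambda$ is reversed: a large penalty lets strongly monotone devices compensate for the others.

The threshold in (a) is a min-max phenomenon. Suppose that $\rho L<1$ and that $f_m$ does not depend on $y$. Wherever the Hessian exists, each eigenvalue $h$ satisfies $h+\rho h^2\ge0$ and $|h|\le L$, so $h\ge0$. The minimization problems in this class are therefore convex for every $\lambda$.

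The last theorem concerns problem (2).

**Theorem 6.** *Let all devices have the same list, and let $d$ be even. At least one of the following holds:*

1. *Every function allowed by the list is convex–concave.*
2. *The negative of every function allowed by the list is convex–concave.*
3. *For all $\varepsilon\le cD$, every protocol for (2) needs $\Omega((cD/\varepsilon)^d)$ bits, where $c>0$ depends only on the list.*

Assumption 3 falls under the third case for every $\rho>0$ and $L>0$. For the same losses, Algorithm 2 solves (1) with $\tilde O(d/\sqrt\varepsilon)$ bits per edge at any fixed $\lambda<1/(\rho\lambda_{\max}(W))$.

## 6 Conclusions and Future work

For quadratic local assumptions, one semidefinite program separates a dimension-free number of rounds from exponential communication. For cohypomonotone losses it identifies the largest tractable penalty weight, and we obtain the optimal round complexity up to that weight.

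Our forms treat $(x,y)$ as one vector. One-sided conditions, such as strong concavity in $y$ alone, are outside the dichotomy, and so are growth conditions such as coercivity. It would be useful to classify these as well. We also leave open the extension of Theorem 2 to all protocols with short messages.

## Appendix A Lower bounds

### A.1 Notation

Suppose that vectors $z_1,\dots,z_M$ have Gram matrix $\Gamma$. Summing the identity in Definition 1 over their coordinates gives
$$q_{mj}\Big(z_m,-\sum_nS_{mn}z_n\Big)=\langle Q_{mj},\Gamma\rangle .\tag{5}$$

**Definition 2.** Given $P_1,\dots,P_M\in\mathbb R^{k\times k}$, put $U_m=-\sum_nS_{mn}P_n$. These matrices form a *resonance of order $k$* if
$$q_{mj}(P_mw,U_mw)>0\qquad\text{for all }m,j\text{ and all }w\ne0 .$$

The resonances of a given order form an open set. By (5), the existence of a resonance implies $\varkappa>0$.

### A.2 Proof of Theorem 1

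**Lemma 2.** *If $\varkappa>0$, there is a resonance of order $2^M$.*

*Proof.* Write $\lambda_{\max}(Q)=\max\{\langle Q,\Gamma\rangle:\Gamma\succeq0,\ \operatorname{tr}\Gamma=1\}$. The minimax theorem, applied to (4), gives $\Gamma\succeq0$ with $\langle Q_{mj},\Gamma\rangle\ge\varkappa$ for all $m,j$. Choose $\zeta_1,\dots,\zeta_M\in\mathbb R^M$ with Gram matrix $\Gamma$.

For $i=1,\dots,M$ let
$$E_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(M-i)} .$$
These matrices are symmetric, square to the identity and anticommute. Therefore $P_m=\sum_i\zeta_m(i)E_i$ satisfies $\langle P_mw,P_nw\rangle=\Gamma_{mn}\|w\|^2$. By (5), $q_{mj}(P_mw,U_mw)\ge\varkappa\|w\|^2$. ∎

**Lemma 3.** *If a resonance of order $k$ exists, it can be chosen with the following properties.*

1. *Each $P_m$ is invertible. With $A_m=U_mP_m^{-1}$, both $q_{mj}(z,A_mz)$ and $q_{mj}(z,A_m^\top z)$ are positive for all $z\ne0$.*
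2. *The kernel of $\mathbf S=\operatorname{diag}(A_m)+S\otimes I$ is exactly $\{(P_1w,\dots,P_Mw):w\in\mathbb R^k\}$.*

*Proof.* The smoothness form gives $\|U_mw\|<L\|P_mw\|$ for $w\ne0$, so $P_m$ is invertible. The claim for $A_m$ is then the definition of a resonance.

Consider the transpose. If a form has no $\|u\|^2$ term, transposition does not change its value. Otherwise the form equals $\gamma\|u-tz\|^2+\gamma'\|z\|^2$ for some real $\gamma,\gamma',t$. Its positivity at $u=A_mz$ then depends only on the singular values of $A_m-tI$, which transposition preserves. So property 1 holds for every resonance.

For property 2, write $p_m=P_mw_m$. Then
$$(\mathbf Sp)_m=\sum_nS_{mn}P_n(w_n-w_m),$$
which vanishes when all $w_m$ are equal. View the right side as a block matrix acting on $(w_1,\dots,w_M)$, and delete its last block row and column. The determinant of what remains is a polynomial in the entries of $P_1,\dots,P_M$.

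At $P_1=\dots=P_M=I$, this determinant is the $k$-th power of a principal minor of $S$ of order $M-1$. That minor is positive, because $S\succeq0$ and $\ker S=\operatorname{span}\mathbf 1$. The polynomial is thus not identically zero, so it is nonzero somewhere in the open set of resonances. At such a resonance the kernel has dimension exactly $k$. ∎

**Lemma 4.** *Let $s,\eta>0$, and let $c_1,\dots,c_n\in\mathbb R^d$ have pairwise distances at least $3s$. For every $I\subseteq\{1,\dots,n\}$ there is a $20\eta$-smooth function $h_I$ such that:*

- *$\nabla h_I(c_i)=0$ for $i\in I$;*
- *$\partial_1h_I\ge0$ everywhere;*
- *$\partial_1h_I(w)=\eta s$ unless $\|w-c_i\|<s$ for some $i\in I$.*

*Proof.* Let $\phi(w)=-w(1)\,(1-\|w\|^2)_+^2$. Inside the unit ball,
$$\nabla\phi(w)=-(1-\|w\|^2)^2e_1+4w(1)(1-\|w\|^2)\,w .$$
Hence $\nabla\phi(0)=-e_1$ and $\partial_1\phi\ge-1$. The gradient vanishes on the unit sphere, and the Hessian has norm at most $20$ inside it. Take
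$$h_I(w)=\eta s\,w(1)+\eta s^2\sum_{i\in I}\phi\big((w-c_i)/s\big).$$
The terms of the sum have disjoint supports, and the claims follow. ∎

We use the following result [12]. If Alice holds $I\subseteq\{1,\dots,n\}$ and Bob holds $J\subseteq\{1,\dots,n\}$, then deciding whether $I\cap J=\varnothing$ with success probability $2/3$ takes $\Omega(n)$ bits, even with shared randomness.

*Proof of Theorem 1.* We prove the bound from a resonance of any order $k$. By Lemma 2, this suffices. Choose the resonance as in Lemma 3, and replace each of its matrices by its Kronecker product with $I_{d/k}$. This preserves singular values, so all constants below are independent of $d$.

**The problem.** Pick a device $a$ in the first group and a device $b$ in the second. Set $h_a=h_I$, $h_b=h_J$, and $h_m=0$ for the other devices. In the orthonormal coordinates $p=(x+y)/\sqrt2$ and $r=(x-y)/\sqrt2$, define
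$$f_m=\langle r,A_mp\rangle+h_m(P_m^{-1}p).$$
In these coordinates the operator $(\nabla_xf,-\nabla_yf)$ becomes $(\nabla_rf,\nabla_pf)$. Therefore
$$B_m(p,r)=\big(A_mp,\ A_m^\top r+P_m^{-\top}\nabla h_m(P_m^{-1}p)\big).$$

By Lemma 3, the linear part satisfies each inequality (3) with slack at least $c_1\|z-z'\|^2$, for some $c_1>0$. The remaining part is $20\eta\|P_m^{-1}\|^2$-Lipschitz. We fix $\eta\in(0,1]$ small enough that Assumption 2 holds. This choice does not depend on $d$, $s$, $I$ or $J$.

**Two estimates.** Write $w_m=P_m^{-1}p_m$ and $g_m=P_m^{-\top}\nabla h_m(w_m)$. Then
$$F(Z)=(\mathbf Sp,\ \mathbf S^\top r+g).$$
The linear map $p\mapsto w_a-w_b$ vanishes on $\ker\mathbf S$, so it factors through $\mathbf S$. Also $\sum_mP_m^\top(\mathbf S^\top r)_m=0$, because $(P_mw)_m\in\ker\mathbf S$ for every $w$. Hence there is a constant $C$ such that
$$\|w_a-w_b\|\le C\|F(Z)\|,\qquad\|\nabla h_I(w_a)+\nabla h_J(w_b)\|\le C\|F(Z)\| .\tag{6}$$
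Enlarge $C$ so that also $\sum_m\|P_m\|^2\le C^2$.

Set $s=2C\varepsilon/\eta$. Let $c_1,\dots,c_n$ be a maximal $3s$-separated subset of the ball of radius $D/C$. The balls of radius $3s$ around these points cover that ball, so
$$n\ge\big(D/(3Cs)\big)^d=(c_0D/\varepsilon)^d,\qquad c_0=\eta/(6C^2).$$

**Existence of a solution.** If $i\in I\cap J$, then $p_m=P_mc_i$ and $r_m=0$ give an exact solution of norm at most $D$. So Assumption 1 holds whenever the sets intersect.

**Decoding.** Let $Z$ be any $\varepsilon$-solution. By (6),
$$\partial_1h_I(w_a)+\partial_1h_J(w_b)\le\eta s/2 .$$
Both terms are nonnegative. Lemma 4 therefore gives $i\in I$ and $i'\in J$ with $\|w_a-c_i\|<s$ and $\|w_b-c_{i'}\|<s$. Since $\|w_a-w_b\|\le s/2$, we have $\|c_i-c_{i'}\|<3s$, and so $i=i'$. The output of device $a$ thus identifies an element of $I\cap J$.

**Reduction.** Suppose that a protocol exchanges at most $T$ bits between the groups. Alice and Bob each simulate one group, and they answer "disjoint" if this budget is exceeded. Otherwise Alice sends the decoded element of $I$, if there is one, and Bob checks whether it lies in $J$.

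Disjoint sets never pass the check. Intersecting sets pass it with probability at least $2/3$. The simulation uses $O(T+\log n)$ bits, so $T=\Omega(n)$ once $n$ exceeds an absolute constant. Taking $c$ to be a small multiple of $c_0$ ensures this for all $\varepsilon\le cD$. ∎

### A.3 Proof of Theorem 2

Identify $(x,y)$ with $z=x+\mathrm iy\in\mathbb C^n$. If $f=\operatorname{Re}\varphi$ for a complex polynomial $\varphi$, the Cauchy–Riemann equations show that $(\nabla_xf,-\nabla_yf)$ corresponds to the complex gradient of $\varphi$.

**The problem.** Normalize $\|v\|_\infty=1$. We have $Sv=\ell v$ and $\sum_mv_m=0$. Put $\sigma_j=(-1)^{j-1}$. For $v_m\ne0$, define $\beta_{mj}\in\mathbb C$ by
$$\frac1{\beta_{mj}}=-\frac1\ell+\frac1{|v_m|}\Big(\frac\theta\ell+\frac{\mathrm i\sigma_j}L\Big).$$
Since $|v_m|\le1$ and $\theta\ge0$, we get $\operatorname{Re}(1/\beta_{mj})\ge-\rho$ and $|\beta_{mj}|\le L$. Let $f_m$ be the real part of
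$$-\max\{v_m,0\}\,z(1)+\sum_{j<n:\ \sigma_jv_m<0}\frac{\beta_{mj}}4\big(z(j)-z(j+1)\big)^2+\mathbb 1[\sigma_nv_m<0]\,\frac{\beta_{mn}}2z(n)^2 .$$

The terms involve disjoint blocks of one or two consecutive coordinates. On each quadratic block, $B_m$ equals $\beta\Pi$ for a real orthogonal projector $\Pi$. For $u=\beta\Pi z$ we have $\langle u,z\rangle=\operatorname{Re}(1/\beta)\|u\|^2$ and $\|u\|\le L\|z\|$. Hence Assumption 3 holds.

**The solution.** Define
$$z_m^*(j)=\frac{\sigma_jv_m}\ell+\frac{(2(n-j)+1)\theta}\ell+\frac{\mathrm i\sigma_j}L .$$
Then $(SZ^*)_m(j)=\sigma_jv_m$. Whenever $\sigma_jv_m<0$,
$$z_m^*(j)-z_m^*(j+1)=\frac{2|v_m|}{\beta_{mj}}\quad(j<n),\qquad z_m^*(n)=\frac{|v_m|}{\beta_{mn}}\quad(j=n).$$
It follows that $B_m(z_m^*)(j)=-\sigma_jv_m$ for all $m$ and $j$. So $F(Z^*)=0$, and
$$\|Z^*\|\le D_0:=\sqrt{Mn}\,\big(2n\theta/\ell+1/\ell+1/L\big).$$

**Progress of an algorithm.** Before the first round, only the first coordinate can be nonzero. Gradients and resolvents act block by block, so each round extends the nonzero coordinates by at most one. After $n-2$ rounds, the last coordinate is still zero on every device.

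For such a point $Z$, add up all $Mn$ entries of $F(Z)$. The entries of $SZ$ sum to zero, and so do those of each two-coordinate block. The term in $z(n)^2$ contributes nothing. The total is $-\|v\|_1/2$, and therefore
$$\|F(Z)\|\ge\frac{\|v\|_1}{2\sqrt{Mn}}=\frac{\omega D_0}{2n(2n\theta/\ell+1/\ell+1/L)} .$$
Multiplying the linear terms by $D/D_0$ completes the proof. ∎

## Appendix B Proofs of convergence theorems

We use the following fact twice.

**Lemma 5.** *A continuous map $\Psi:\mathbb R^{2d}\to\mathbb R^{2d}$ with $\|\Psi(z)-\Psi(z')\|\ge c\|z-z'\|$ for some $c>0$ is a bijection.*

*Proof.* The inequality makes $\Psi$ injective with closed image. The image is open by invariance of domain. ∎

### B.1 Proof of Lemma 1

Regard each $q_m$ as a quadratic form on $\mathbb R^2$. By (4), $\sum_mq_m\le0$ on the $M$-dimensional space
$$V=\{(z,-Sz):z\in\mathbb R^M\}.$$
If device $m$ has a nonzero multiplier, strict feasibility shows that $q_m$ takes a positive value on $\mathbb R^2$.

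Let $I$ be a nonempty proper set of devices, and let $V_I\subseteq\mathbb R^{2|I|}$ be the projection of $V$ onto their coordinates. We claim that
$$\dim V_I\ge|I|+1 .\tag{7}$$
There are $m\in I$ and $n\notin I$ with $S_{mn}\ne0$, since otherwise the indicator of $I$ would lie in $\ker S$. The choices $z=e_i$ for $i\in I$ give vectors of $V_I$ with independent first components. The choice $z=e_n$ gives a nonzero vector of $V_I$ whose first component is zero. This proves (7).

Now let $I$ be the set of devices for which $q_m$ is not positive semidefinite. Each of these forms takes both signs. We show that $I$ contains every device.

- Suppose that $I$ is empty. Then every $q_m$ vanishes on $V_{\{m\}}$, which equals $\mathbb R^2$ by (7). So all $q_m$ are zero, which contradicts $\tau\ne0$.
- Suppose that $I$ is nonempty and proper. Dropping the semidefinite terms gives $\sum_{m\in I}q_m\le0$ on $V_I$. But this sum is positive definite on a subspace of dimension $|I|$. By (7), that subspace meets $V_I$ in a nonzero vector, which is a contradiction.

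Hence every $q_m$ has signature $(1,1)$ and can be written as $a_m^2-b_m^2$.

On $V$ we have $\|a\|\le\|b\|$. So $b$ is injective on $V$ and maps it onto $\mathbb R^M$. This gives $V=\{a=\mathsf Nb\}$ with $\|\mathsf N\|\le1$. If $\varkappa<0$, then $\|a\|<\|b\|$ on $V\setminus\{0\}$, so $\|\mathsf N\|<1$. The identities extend to vectors coordinate by coordinate. ∎

### B.2 Proof of Theorem 3

By (3), increments along the graph of $B_m$ satisfy $\|\Delta b_m\|\le\|\Delta a_m\|$. Since $z$ is a linear combination of $a_m$ and $b_m$, they also satisfy $\|\Delta z\|\le C\|\Delta a_m\|$. By Lemma 5, step 1 has a unique solution. The resulting map $\Phi:s^k\mapsto t^k$ is nonexpansive.

The map $T=\mathsf N\Phi$ is therefore $\|\mathsf N\|$-Lipschitz. By Lemma 1 it has the fixed point $s^*=a(Z^*,-SZ^*)$, and $\|s^*\|=O(D)$.

If $\varkappa<0$, then $\|s^k-Ts^k\|\le2\|\mathsf N\|^k\|s^*\|$.

If $\varkappa=0$, the algorithm is the Halpern iteration $s^{k+1}=\frac1{k+2}s^0+\frac{k+1}{k+2}Ts^k$. For any nonexpansive $T$ with a fixed point $s^*$, this iteration satisfies [13]
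$$\|s^k-Ts^k\|\le\frac{2\|s^0-s^*\|}{k+1}.$$

The linear maps $(z,u)\mapsto u+Sz$ and $(z,u)\mapsto a-\mathsf Nb$ on $\mathbb R^{2M}$ have the same kernel. So the first equals a fixed matrix times the second, and
$$\|F(Z^k)\|=O(\|s^k-Ts^k\|).$$
This proves both rates.

It remains to count bits. Suppose that each $t^k$ is rounded with error at most $\delta$. By nonexpansiveness, $s^k$ moves by at most $k\delta$, so $\|s^k-Ts^k\|$ grows by at most $2k\delta$. It suffices to take $\delta$ to be a small multiple of $\varepsilon^2/D$. All messages have norm $O(D)$, so $O(\log(dD/\varepsilon))$ bits per coordinate are enough. ∎

### B.3 Proof of Theorem 4

We work in units where $\ell=1$. The parameters satisfy
$$\nu\le\tfrac14,\qquad\nu\le\alpha\le1,\qquad1\le\eta\le1/\nu,\qquad\alpha/\eta=\nu,\qquad\alpha\eta=\theta+\nu .$$
Let $K=S^{1/2}$ and $G=I-\rho S$. These matrices commute, and $\theta I\preceq G\preceq I$.

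**Change of variables.** Put $u=B(Z)$ and $w=Z+\rho u$. Assumption 3 says that increments satisfy $\langle\Delta u,\Delta w\rangle\ge0$ on each device. Moreover,
$$F(Z)=Gu+Sw.\tag{8}$$

Step 1 of the algorithm reads $(1+\alpha)w^{k+1}+\eta u^{k+1}=w^k-\eta v^k$. It has a unique solution by Lemma 5, because on each device
$$\|(1+\alpha)\Delta w+\eta\Delta u\|^2\ge\|\Delta w\|^2+\|\Delta u\|^2\ge\tfrac12\|\Delta z\|^2 .$$

Define $p^0=0$ and $p^{k+1}=p^k+\frac1{8\eta}\big(Kg^k-(1+\nu)p^k\big)$. By induction $v^k=Kp^k$. With $s^k=(w^k,p^k)$, one iteration is equivalent to
$$H(s^k-s^{k+1})=\begin{pmatrix}u^{k+1}+\nu w^{k+1}+Kp^{k+1}\\(G+\nu I)p^{k+1}-Kw^{k+1}\end{pmatrix},\qquad H=\begin{pmatrix}\eta^{-1}I&-K\\-K&8\eta I-G-\nu I\end{pmatrix}.\tag{9}$$

**Contraction.** We have $2|\langle Kp,w\rangle|\le\frac1{2\eta}\|w\|^2+2\eta\|p\|^2$ and $0\preceq G+\nu I\preceq2\eta I$. Hence
$$\frac1{2\eta}\|w\|^2+4\eta\|p\|^2\le\|(w,p)\|_H^2\le\frac3{2\eta}\|w\|^2+10\eta\|p\|^2 .\tag{10}$$

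Apply one iteration to two points with difference $\Delta s$, and let $\Delta s^+$ be the difference of the results. Subtract the two copies of (9) and take the inner product with $\Delta s^+$. The terms with $K$ on the right cancel, and $\langle\Delta u^+,\Delta w^+\rangle\ge0$. Therefore
$$\begin{aligned}\langle H(\Delta s-\Delta s^+),\Delta s^+\rangle&\ge\nu\|\Delta w^+\|^2+(\theta+\nu)\|\Delta p^+\|^2\\&=\alpha\big(\eta^{-1}\|\Delta w^+\|^2+\eta\|\Delta p^+\|^2\big)\ge\frac\alpha{10}\|\Delta s^+\|_H^2 .\end{aligned}$$
So the iteration contracts the $H$-norm by the factor $(1+\alpha/10)^{-1}$. It has a fixed point $\hat s=(\hat w,\hat p)$, with associated $\hat Z$ and $\hat u$, which satisfies
$$\hat u+K\hat p=-\nu\hat w,\qquad G\hat p-K\hat w=-\nu\hat p .\tag{11}$$

**Residual at the fixed point.** Put $u^*=-SZ^*$, $w^*=GZ^*$ and $p^*=KZ^*$. Then $u^*+Kp^*=0$ and $Gp^*-Kw^*=0$. The pair $s^*=(w^*,p^*)$ has norm at most $\sqrt2D$.

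Subtract these equations from (11) and take the inner product with $\hat s-s^*$. The left side is nonnegative, so $\langle\hat s,\hat s-s^*\rangle\le0$. Hence $\|\hat s\|\le\sqrt2D$. By (8) and (11),
$$F(\hat Z)=G\hat u+K(G+\nu I)\hat p=\nu(K\hat p-G\hat w).$$
Thus $\|F(\hat Z)\|\le2\nu D=\varepsilon/2$.

**Residual at the iterates.** Let $e_k=\|s^k-\hat s\|$. By (10), the eigenvalues of $H$ lie in $[1/(2\eta),10\eta]$. The contraction then gives
$$e_k\le7D\nu^{-1}(1+\alpha/10)^{-k}.$$
From step 1 and (11),
$$u^{k+1}-\hat u=-\nu(w^{k+1}-\hat w)-K(p^k-\hat p)-(w^{k+1}-w^k)/\eta .$$
Together with (8), this yields
$$\|F(Z^{k+1})\|\le\varepsilon/2+3e_{k+1}+2e_k .$$
So $O(\alpha^{-1}\log(1/\nu))$ iterations suffice. The stated bound follows from $\alpha^{-1}\le\min\{(\nu\theta)^{-1/2},\nu^{-1}\}$.

**Bits.** Let each device round $g_m^k$ and use the rounded value in its own update too. Suppose that the total error per round is at most $\delta$. The relation $v^k=Kp^k$ is preserved, and $p^{k+1}$ is perturbed by at most $\delta$.

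By the contraction and (10), every $e_k$ grows by $O(\eta\delta/\alpha)=O(\delta/\nu)$. It suffices to take $\delta$ to be a small multiple of $\nu^2D$. Since $\|g^k\|=O(D/\nu)$, this requires $O(\log(Md/\nu))$ bits per coordinate. ∎

### B.4 Proof of Corollary 1

Let $\Delta=Z-Z^*$ and $F=F(Z)$, so that $B(Z)-B(Z^*)=F-S\Delta$. Using $2\rho\le1/\ell$, we get
$$\langle F,\Delta\rangle\ge\mu\|\Delta\|^2-\rho\|F-S\Delta\|^2+\frac{\|S\Delta\|^2}\ell\ge\mu\|\Delta\|^2-\frac{\|F\|^2}\ell .$$
Since $\mu\le\ell$, it follows that $\|\Delta\|\le2\|F\|/\mu$. A run of Algorithm 2 with $\varepsilon=\mu D/4$ therefore halves the distance bound, in $O(\sqrt{\ell/\mu}\log(2\ell/\mu))$ rounds.

To restart from $Z^0$, replace $B_m(z)$ by $B_m(z_m^0+z)+(SZ^0)_m$. This takes one round and preserves the inequalities on increments. ∎

## Appendix C Proofs of the threshold theorems

### C.1 Proof of Theorem 5

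**(a)** The matrices $Q_{mj}$ of the cohypomonotonicity forms sum to $SRS-S$. This matrix is negative semidefinite exactly when $\lambda_{\max}(R^{1/2}SR^{1/2})\le1$. In that case, equal weights on these forms give $\varkappa\le0$.

Otherwise choose $v\in\mathbb R^M$ with $\gamma:=v^\top(SRS-S)v/M>0$. The range of $S$ consists of all vectors with zero sum. So there is $w\in\mathbb R^M$ with
$$(Sw)_m=\rho_m(Sv)_m^2-v_m(Sv)_m-\gamma\qquad\text{for all }m.$$
Put $\zeta=\mathbf 1+\mathrm itv+t^2w\in\mathbb C^M$ and $u=-S\zeta$. As $t\to0$,
$$\operatorname{Re}(u_m\bar\zeta_m)+\rho_m|u_m|^2=\gamma t^2+O(t^4),\qquad L^2|\zeta_m|^2-|u_m|^2\to L^2 .$$
Both expressions are positive for small $t>0$. The $2\times2$ real matrices of multiplication by $\zeta_m$ therefore form a resonance. Hence $\varkappa>0$, and the proof of Theorem 1 applies with $k=2$.

**(b)** The matrices of the monotonicity forms sum to $-(\operatorname{diag}(\mu_m)+S)$. This proves that the stated condition implies $\varkappa\le0$.

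Conversely, suppose that $\operatorname{diag}(\mu_m)+S$ has an eigenvalue $-t<0$, with eigenvector $z$. Then $t\le\max_m|\mu_m|$ and $-(Sz)_m=(\mu_m+t)z_m$. Since $|\mu_m+t|<L$, every $z^\top Q_{mj}z$ is nonnegative, and it is positive whenever $z_m\ne0$.

By Lemma 1, a certificate has a nonzero multiplier on every device. It would therefore satisfy $z^\top(\sum\tau_{mj}Q_{mj})z>0$, which is impossible. Hence $\varkappa>0$. ∎

### C.2 Proof of Theorem 6

To a pair $(z,u)$ with $z\ne0$, assign the point
$$(\xi,\psi)=\big(\langle z,u\rangle,\ \|u\|^2\big)/\|z\|^2 .$$
These points fill the convex set $\{\psi\ge\xi^2\}$, and each form of the list becomes an affine function on it. By strict feasibility, the strictly feasible points form a convex set that is dense in the feasible set.

Suppose that the first two cases fail. Then there are feasible points with $\xi<0$ and with $\xi>0$. By density and convexity, some point $(0,\beta^2)$ is strictly feasible.

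Let $O_m$ be the $d\times d$ block-diagonal matrix of plane rotations by $2\pi m/M$. Then $\sum_mO_m=0$. Define
$$f_m(x,y)=\beta\langle x,O_my\rangle+h_m(x),$$
where $h_1=h_I$ and $h_2=h_J$ come from Lemma 4, and the other $h_m$ are zero. Every nonzero increment of the operator of the bilinear part gives the point $(0,\beta^2)$. So these functions satisfy the list for a small fixed $\eta$.

Their sum is $h_I(x)+h_J(x)$. Take $s=2\varepsilon/\eta$, and let the centers $c_i$ be a maximal $3s$-separated subset of the ball of radius $D$. If $i\in I\cap J$, then $(c_i,0)$ is an exact solution. By Lemma 4, every $\varepsilon$-solution has $\|x-c_i\|<s$ for some $i\in I\cap J$. The reduction from disjointness in Appendix A.2 now gives the third case. ∎

## Appendix D Comparison with earlier results

**Personalized problems.** The works [1–3] assume convex or convex–concave losses and prove lower bounds for span-based algorithms. The class of [1] has $\varkappa<0$ for every $\lambda$, so no threshold appears there. Theorem 2 follows the chain technique of these papers. Its complex coefficients and its use of the top eigenvector make it work on every network and up to the threshold.

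**Nonmonotone splitting.** The substitution $w=z+\rho B(z)$ and the link between cohypomonotonicity and resolvents are classical [5, 6]. Sufficient conditions under which one operator compensates for the nonmonotonicity of another are developed in [10, 11]. The inequality $\rho\ell\le1$ is a condition of that kind. Algorithm 2 applies the primal-dual scheme of [14, 15] to a regularized problem after this substitution. Our contribution is the necessity of the condition for all protocols on every network, together with matching rates.

**Quadratic constraints.** Describing operators by quadratic inequalities is standard [18, 19]. Multiplier tests like (4) are used to certify the stability of interconnected systems [16], and such tests are known to be exact for certain robust stability questions [17]. These results suggested the form of our dichotomy, but they give no communication bounds. The realization of a Gram matrix by anticommuting matrices in Lemma 2 is the device familiar from Tsirelson's theorem on quantum correlations.

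**Exponential lower bounds.** Exponential communication lower bounds for fixed points appear in [20], and an exponential query lower bound for general min-max problems appears in [4]. In those problems a solution always exists. Our lower bounds instead take existence as an assumption, exactly as our upper bounds do. They hold inside any prescribed class with $\varkappa>0$, including classes arbitrarily close to the convex–concave one.
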